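\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\newtheorem{mycla}{Claim}
\newtheorem{myass}{Assumption}
\newtheorem{remark}{Remark}

\def\M{\mathcal{M}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\U{\mathcal{U}}
\def\N{\mathcal{N}}
\def\KL{\mathrm{KL}}
\def\Reg{\mathrm{Reg}}
\def\Cost{\mathrm{Cost}}
\def\loss{\mathrm{loss}}
\def\Id{\mathrm{Id}}
\def\tr{\operatorname{tr}}
\def\Lim{\operatorname{Lim}}
\def\Lex{\Lambda_{\rm ex}}
\def\Lest{\Lambda_{\rm est}}

\title{Learning to Maximize the Entropy Rate under Linear Temporal Logic Tasks: The Exact Regret Constant for Regular Accepting End Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

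\begin{document}
\maketitle

\begin{abstract}
We ask how much unpredictability an agent must give up when it maximizes the entropy rate of a Markov decision process (MDP) under a linear temporal logic (LTL) task without knowing the transition probabilities. We assume that their supports are known and that the agent operates in one accepting end component of the product MDP. Regret is the shortfall in the entropy of the state sequence, so the actions are hidden. At every regular model we determine the optimal coefficient of $\log n$ in the regret, in the local minimax sense and among consistent learners. It is the sum of an exploration term and the value of an explicit convex program. Regularity is a strict complementarity and constant rank condition. It holds for almost every model when no transition probabilities are shared between state-action pairs. The learners that approach the constant satisfy the task with probability one and have regret $O(\log^2 n)$ at every model, regular or not. If the actions can realize the maximum entropy walk of the underlying graph with slack, their regret is bounded over the infinite horizon. The main tool is a feedback policy that uses the hidden actions to change how the trajectory depends on the agent's estimation error.
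\end{abstract}

\begin{IEEEkeywords}
Markov Decision Process, Entropy Rate, Linear Temporal Logic, Adaptive Control, Regret.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
\IEEEPARstart{A}{robot} that patrols in a fixed order can be ambushed. For this reason one wants policies that complete a task while keeping the trajectory hard to predict. Chen, Li and Yin \cite{CLY} formalized this goal as maximizing the entropy rate of an MDP subject to an LTL task holding with probability one (w.p.1). They reduced the problem to accepting end components, solved each component by a convex program, and showed that the resulting chain is irreducible.

Their method takes the transition probabilities as input. In practice a designer often knows which moves are possible but not how often an actuator slips. The agent then has to learn these numbers while it is being watched. We want to know how much unpredictability this costs.

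A standard calculation suggests an answer. After $t$ steps the estimates are off by about $t^{-1/2}$. The policy computed from them loses about $1/t$ per step, and these losses add up to a multiple of $\log n$. However, this calculation treats the agent's current policy as public. The entropy in \cite{CLY} is that of the states alone, and an observer who does not see the actions cannot reconstruct the estimates. The objective is then no longer a sum of rewards, and some of the estimation error can be concealed. We determine how much.

\subsection{Our Results}
Throughout, the supports of the transitions are known and the agent moves in one accepting end component. The regret of a learner is $n$ times the optimal entropy rate, minus the entropy of its first $n$ transitions. A learner is \emph{consistent} if its regret grows more slowly than every power of $n$ at every model. For \emph{regular} models $\theta$ (Definition~\ref{def:reg}) we define an explicit constant
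\[
\Lambda(\theta)=\Lex(\theta)+\Lest(\theta).
\]
The first term pays for testing actions that the optimal policies do not use. The second pays for the part of the estimation error that cannot be concealed. We prove the following.
\begin{itemize}
\item In every neighborhood of a regular model $\theta$, every consistent learner has worst-case regret at least $(\Lambda(\theta)-o(1))\log n$ (Theorem~\ref{thm:lower}).
\item For every $\varepsilon>0$, one learner achieves the coefficient $\Lambda(\theta)+\varepsilon$ locally at all regular models. It satisfies the task w.p.1 and has regret $O(\log^2n)$ at all models (Theorem~\ref{thm:upper}).
\item At \emph{fully actuated} models, the same learner has bounded regret. The law of its infinite trajectory is then absolutely continuous with respect to that of an optimal agent who knows the model. This class includes deterministic models perturbed by small slips to the targets of other available actions.
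\end{itemize}
The regular models form an open set. This set has full measure if no transition probabilities are shared between state-action pairs.

\subsection{Related Works}
Entropy maximization for known models is studied in \cite{Biondi,ChenHan,Savas,CLY}. For deterministic models it goes back to the chain of Shannon and Parry \cite{Parry}. From \cite{CLY} we use the existence of an irreducible optimal chain.

For unknown models, \cite{Hazan,Cheung} optimize concave functions of the visitation frequencies, with regret bounds of order $\sqrt n$ or more in \cite{Cheung}. The closest learning result that we know is due to Tiapkin et al.\ \cite{Tiapkin}. They maximize the entropy of the state-action trajectory of an episodic MDP to accuracy $\epsilon$ with $\widetilde O(1/\epsilon)$ samples. These objectives do not reward hiding the policy, and these works do not identify an optimal constant.

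Exact logarithmic constants for additive rewards are due to Lai and Robbins \cite{LR}, Burnetas and Katehakis \cite{BK}, and Graves and Lai \cite{GL}. Our term $\Lex$ has the form found in \cite{BK}, and its lower bound adapts their change of measure. The term $\Lest$ plays a role similar to the parametric redundancy in universal coding \cite{Rissanen}. Its lower bound builds on the integration by parts behind the van Trees inequality \cite{GillLevit}, which has also been applied to adaptive linear control \cite{ZS}.

Our upper bound borrows two classical ideas. One is Burke's theorem, with its proof by time reversal: the output law of a stationary memoryless queue does not depend on the service rate \cite{Burke,Reich,HsuBurke}. The other is that a Gaussian experiment can be garbled into any less informative one \cite{HT}. Finally, the relative entropy of state trajectories is also used in deceptive and covert control \cite{Karabag,Santi}. There the model is known and the agent deviates on purpose.

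\subsection{Organization}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:lower} defines $\Lambda$ and gives the lower bound. Section~\ref{sec:steer} constructs the feedback policy, and Section~\ref{sec:alg} builds the learner from it. Section~\ref{sec:case} works out two examples and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}
Logarithms are natural. We write $H$ for entropy, $\KL$ for relative entropy and $\preceq$ for the semidefinite order. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Markov Decision Processes}
An MDP $\M$ has a finite state set $S$, an initial state $s_0$, finite action sets $A(s)$ and transition probabilities $P(s,a,y)$. The support of $P(s,a,\cdot)$ is $\textsf{succ}(s,a)$. A pair $(s,y)$ is an \emph{edge} if $y\in\textsf{succ}(s,a)$ for some $a$. The MDP is \emph{communicating} if the edges form a strongly connected digraph. For a distribution $m$ on $A(s)$, let $mP(s)=\sum_am(a)P(s,a,\cdot)$. A stationary policy $\mu$ induces the kernel $\mu P$. The state and action at time $t$ are $S_t$ and $A_t$, and $S^n=(S_0,\dots,S_n)$.

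\subsection{Linear Temporal Logic and Product MDPs}
An LTL task $\varphi$ is handled by taking the product of the plant with a deterministic Rabin automaton \cite{BaierKatoen}. A path of the product satisfies $\varphi$ if, for some Rabin pair, it visits the good set infinitely often and the bad set finitely often. An \emph{accepting end component} is a communicating sub-MDP that meets the good set and avoids the bad set of some pair.

\begin{myass}\label{ass}\upshape
$\M$ is an accepting end component and the agent starts in it. The sets $\textsf{succ}(s,a)$ are known.
\end{myass}

Thus every path of $\M$ that visits all states infinitely often satisfies $\varphi$.

Product states over the same plant state share their transition probabilities. To allow for this, let $\mathcal E$ be a finite set of \emph{rows}. Each pair $(s,a)$ is a \emph{copy} of one row $e$, and each row has at least one copy. We have $P_\theta(s,a,\cdot)=\theta_e$ under a known identification of $\textsf{succ}(s,a)$ with the outcomes of $e$. The unknown \emph{model} $\theta=(\theta_e)$ ranges over the product $\Theta$ of open simplices. We call $\M$ \emph{untied} if each row has exactly one copy.

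For $\mathcal D\subseteq\mathcal E$, the MDP $\M_{\mathcal D}$ keeps only the copies of rows in $\mathcal D$. We call $\mathcal D$ \emph{covering} if $\M_{\mathcal D}$ has all the edges of $\M$. Everything below applies to such an $\M_{\mathcal D}$ as well.

\subsection{Entropy Rate and Optimality Conditions}
The entropy rate of a policy is $\lim_nH(S^n)/n$. By \cite[Proposition~2 and Lemma~1]{CLY}, a communicating MDP has a stationary policy of maximum entropy rate whose chain is irreducible.

Call a kernel $p$ \emph{positive} if its support is the set of all edges. Let $g_p$ be its entropy rate and $Q_p^n$ the law of $S^n$ under it. Let $h_p$ solve the Poisson equation $g_p+h_p(s)=H(p(s,\cdot))+\sum_yp(s,y)h_p(y)$, and put
\[
u_p(s,y)=h_p(y)-h_p(s)-g_p-\log p(s,y).
\]
Then $\sum_yp(s,y)u_p(s,y)=0$. Summing $\log p$ along a path gives, for every policy,
\begin{equation}\label{eq:id}
ng_p-H(S^n)=\KL(\mathrm{law}(S^n)\|Q^n_p)-\sum_{t<n}\E u_p(S_t,S_{t+1})+\E h_p(S_n)-h_p(s_0).
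\end{equation}
In particular, a kernel $p'$ supported on edges, with limit distribution $\pi'$, satisfies
\begin{equation}\label{eq:rate}
g_p-g_{p'}=\sum_s\pi'(s)\Big[\KL(p'(s,\cdot)\|p(s,\cdot))-\sum_yp'(s,y)u_p(s,y)\Big].
\end{equation}

\begin{mylem}\label{lem:opt}
For each $\theta$ there is exactly one positive kernel $p_\theta$ of the form $\mu P_\theta$ for which all the \emph{gaps}
\[
\Delta_\theta(s,a)=-\sum_yP_\theta(s,a,y)u_{p_\theta}(s,y)
\]
are nonnegative. A stationary policy $\mu$ is optimal if and only if $\mu P_\theta=p_\theta$, and it then plays only pairs of gap zero.
\end{mylem}
\begin{proof}
Take an optimal $\mu$ with irreducible kernel $p$ and Poisson solution $h$. Consider the concave function
\begin{equation}\label{eq:F}
F_s(m)=H(mP_\theta(s))+mP_\theta(s)\cdot h.
\end{equation}
The distribution $\mu(s,\cdot)$ maximizes $F_s$. Otherwise, moving it halfway to a maximizer would preserve irreducibility and increase the rate. Entropy has infinite slope at zero, so $p$ is positive. The first-order conditions say that the gaps are nonnegative. Their $\mu$-average at each state is zero. The remaining statements follow from \eqref{eq:rate} and the irreducibility of $p$.
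\end{proof}

We write $g_\theta,h_\theta,u_\theta,Q_\theta$ for the objects attached to $p_\theta$, and $\pi_\theta$ for its stationary distribution. Let $Z_\theta$ be the set of pairs of gap zero. Subscripts are dropped when the model is clear. The one-step loss of a distribution $m$ on $A(s)$ is
\[
\loss_\theta(s,m)=\KL(mP_\theta(s)\|p_\theta(s,\cdot))+\sum_am(a)\Delta_\theta(s,a)=g_\theta+h_\theta(s)-F_s(m).
\]

\begin{mylem}\label{lem:stab}
(i) The map $\theta\mapsto g_\theta$ is locally Lipschitz, and $\theta\mapsto(p_\theta,u_\theta)$ is locally H\"older with exponent $1/2$.
(ii) Fix $\theta$. If $\mu'$ is optimal for $\theta'$, then as $\theta'\to\theta$ it lies within $O(|\theta'-\theta|)$ of an optimal policy for $\theta$, and $\loss_\theta(s,\mu'(s,\cdot))=O(|\theta'-\theta|^2)$.
\end{mylem}
\begin{proof}See the Appendix.\end{proof}

\section{Problem Formulation}\label{sec:prob}
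A \emph{learner} chooses $A_t$ from the states up to $S_t$, its earlier actions and private randomness. It does not know $\theta$ or the horizon. Its regret is
\[
\Reg_n(\theta)=ng_\theta-H_\theta(S^n).
\]
The entropy is computed under the true model. It is therefore the uncertainty of an observer who knows both $\theta$ and the learning algorithm. By \eqref{eq:id}, $\Reg_n=\Cost_n+O(1)$ locally uniformly in $\theta$, where
\begin{equation}\label{eq:cost}
\Cost_n(\theta)=\KL(\mathrm{law}_\theta(S^n)\|Q_\theta^n)+\sum_{t<n}\E_\theta\Delta_\theta(S_t,A_t).
\end{equation}
Both terms are nonnegative and nondecreasing in $n$. A learner is \emph{consistent} if $\Reg_n(\theta)=O(n^a)$ for all $\theta\in\Theta$ and $a>0$.

A learner can be tuned to one particular model, so we evaluate it on small neighborhoods.

\begin{myprob}[\bf Entropy Regret Minimization for LTL Tasks]\label{prob}
Given $\theta^\circ$, find the infimum of
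\begin{equation}\label{eq:local}
\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \sup_{|\theta-\theta^\circ|\le r}\frac{\Reg_n(\theta)}{\log n}
\end{equation}
over all consistent learners that satisfy $\varphi$ w.p.1 in every model.
\end{myprob}

\begin{mydef}[\bf Regular and Fully Actuated Models]\label{def:reg}\upshape
An optimal stationary policy is \emph{full} if it gives positive probability to every pair in $Z_\theta$. A model $\theta$ is \emph{regular} if
\begin{enumerate}[(i)]
\item it has a full policy, and
\item for each $s$, the rank of $\{P_{\theta'}(s,a,\cdot):(s,a)\in Z_\theta\}$ is constant for $\theta'$ near $\theta$.
\end{enumerate}
Let $\lambda$ and $v$ be the Perron eigenvalue and right eigenvector of the adjacency matrix of the edges. The \emph{Parry chain} gives the edge $(s,y)$ probability $v(y)/(\lambda v(s))$. A model is \emph{fully actuated} if, at each $s$, this distribution is interior to the convex hull of the vectors $P_\theta(s,a,\cdot)$, relative to the simplex on the successors of $s$.
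\end{mydef}

The Parry chain has $u\equiv0$. Hence the fully actuated models form an open set of regular models, on which $p_\theta$ is the Parry chain and all gaps vanish.

A row is \emph{active} if it has a copy in $Z_\theta$.

\begin{mypro}\label{pro:reg}
(i) Near a regular model, all models are regular with the same set $Z$, and $p_\theta$ is an analytic function of the active rows alone. Each full policy extends to an analytic family of full policies.
(ii) If $\M$ is untied, then Lebesgue almost every model is regular.
\end{mypro}
\begin{proof}See the Appendix.\end{proof}

\begin{remark}[\bf On Assumption~\ref{ass}]
Some restriction of this kind is needed. Suppose a communicating product contains accepting end components but is not one itself. By \eqref{eq:rate}, each of them has a smaller rate than the whole product. An informed agent can follow the unconstrained optimum up to an independent finite time of infinite mean, and then move to the best component. It satisfies the task, and its regret against the constrained rate tends to $-\infty$. In a non-communicating product, the agent may have to choose irreversibly between components before seeing any data. This can force linear regret.
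\end{remark}

\section{The Regret Constant and the Lower Bound}\label{sec:lower}
Fix a regular model $\theta$.

\subsection{The Exploration Term}
For an inactive row $e$, let $\Delta_e>0$ be the smallest gap among its copies. Put
\[
K_e=\inf\Big\{\KL(\theta_e\|q):\ \sum_yq(y)u(s,y)\ge0\text{ for some copy }(s,a)\text{ of }e\Big\}\in(0,\infty],
\]
where $q$ ranges over all distributions on the outcomes of $e$. Define
\[
\Lex(\theta)=\sum_{e\text{ inactive}}\Delta_e/K_e .
\]

\subsection{The Estimation Term}
Choose affine coordinates in $\R^d$ for the active rows. All gradients refer to these coordinates. The scores of the model and of the optimal chain are
\[
\ell(s,a,y)=\nabla\log P_\theta(s,a,y),\qquad f(s,y)=\nabla\log p_\theta(s,y).
\]
For an optimal policy $\mu$, let $\E_\mu$ denote expectation under $\pi(s)\mu(s,a)P_\theta(s,a,y)$. On functions of $(s,y)$ it does not depend on $\mu$, and we write $\E_*$. The agent gathers Fisher information at the rate $I_\mu=\E_\mu[\ell\ell^\top]$. This matrix is linear in $\mu$, and it is invertible when $\mu$ is full.

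Let $\V$ be the space of functions $\gamma$ on edges with $\sum_yp(s,y)\gamma(s,y)=0$ for all $s$. We give it the inner product $\E_*[\gamma\gamma']$. Its elements describe perturbations $p(1+\gamma)$ of the optimal chain. Split it as $\V=\U\oplus\N$, where
\[
\N=\Big\{\gamma:\sum_yP_\theta(s,a,y)\gamma(s,y)=0\text{ for all }(s,a)\in Z\Big\},\qquad\U=\N^\perp .
\]
The space $\U$ consists of the perturbations that the agent can cause by changing its action probabilities. Indeed, for full $\mu$,
\begin{equation}\label{eq:U}
\U=\{\E_\mu[\alpha\mid s,y]:\ \alpha=\alpha(s,a),\ \E_\mu[\alpha\mid s]=0\},
\end{equation}
because $\gamma\in\V$ is orthogonal to all such $\alpha$ exactly when $\E_\mu[\gamma\mid s,a]=0$.

\begin{tcolorbox}[title=Convex Program for the Estimation Term,colback=white]
\vspace{-8pt}
\begin{align}
\Lest(\theta)=\inf_{\mu\text{ full},\ x\in\V^d}\quad&W(\mu,x):=\tfrac12\,\E_*\big[(f-x)^\top I_\mu^{-1}(f-x)\big]\label{eq:obj}\\
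\text{s.t.}\quad&f-x\in\U^d,\label{eq:c1}\\
&\E_*[xx^\top]\preceq I_\mu.\label{eq:c2}
\end{align}
\end{tcolorbox}

The variable $x$ is the score of the trajectory that the learner displays, while $f$ is the score it would like to display. Constraint \eqref{eq:c1} says that the learner cannot alter the component in $\N$. Constraint \eqref{eq:c2} says that the trajectory cannot carry more information about $\theta$ than the learner has. The objective is the loss from the remaining mismatch when the estimation error has covariance $I_\mu^{-1}$. The variable $\mu$ chooses the most useful experiment among the optimal policies.

The program is jointly convex. For each full $\mu$, the function $b=\E_\mu[\ell\mid s,y]$ is a feasible choice of $x$. It satisfies \eqref{eq:c2} by Jensen's inequality. To get \eqref{eq:c1}, differentiate $p_\theta=\mu_\theta P_\theta$ along the family of Proposition~\ref{pro:reg} and use \eqref{eq:U}. The choice $x=b$ corresponds to running the estimated policy with no concealment.

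Set $\Lambda=\Lex+\Lest$.

\begin{mythm}\label{thm:lower}
Let Assumption~\ref{ass} hold and let $\theta^\circ$ be regular. For every consistent learner and every $r>0$,
\[
\liminf_{n\to\infty}\ \sup_{|\theta-\theta^\circ|\le r}\frac{\Reg_n(\theta)}{\log n}\ \ge\ \Lambda(\theta^\circ).
\]
\end{mythm}
\begin{proof}See the Appendix.\end{proof}

\section{Steering the Observed Trajectory}\label{sec:steer}
We now show how an agent displays a nearly optimal score $x$ without knowing its own estimation error.

\subsection{Choice of a Design}
Fix $\varepsilon>0$. The \emph{design} of a regular model is the feasible pair $(\mu,x)$ that minimizes
\[
W(\mu,x)-\frac{\varepsilon}{|Z|}\sum_{(s,a)\in Z}\log\mu(s,a).
\]
Locally it depends only on the active rows.

Let $w$ be a column vector whose entries form an orthonormal basis of $\U$. Let $x_\perp$ be the projection of $f$ onto $\N^d$, which is also that of $b$. Put $\ell'=\ell-x_\perp$ and $I'=\E_\mu[\ell'\ell'^\top]$. The entries of $\ell'$ are orthogonal to $\N$, so $I_\mu=\E_*[x_\perp x_\perp^\top]+I'$. The feasible $x$ are therefore
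\begin{equation}\label{eq:param}
x=x_\perp+X^\top w,\qquad X^\top X\preceq I'.
\end{equation}
In particular, $b=x_\perp+B^\top w$ with $B=\E_\mu[w\ell^\top]$.

\begin{mylem}\label{lem:design}
The design exists, is unique and depends continuously on the regular model. It satisfies $W(\mu,x)\le\Lest+\varepsilon$.
\end{mylem}
\begin{proof}
The matrices in \eqref{eq:param} are $X=YI'^{1/2}$ with $\|Y\|\le1$. They form a compact convex set that varies continuously, for a locally continuous choice of $w$. Hence the minimizer over $x$ is unique and continuous in $(\theta,\mu)$. The minimum $W(\mu)\ge0$ is convex in $\mu$. The barrier is strictly convex and diverges at the boundary, and full policies extend continuously by Proposition~\ref{pro:reg}. This gives the first sentence. For any full $\mu'$, the first-order condition at $\mu$ gives $W(\mu')-W(\mu)\ge\frac{\varepsilon}{|Z|}\sum_Z(\mu'-\mu)/\mu\ge-\varepsilon$.
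\end{proof}

\subsection{The Steering Policy}
The policy is built from a regular \emph{pilot} model $\vartheta$ and a small gain $\kappa>0$. All objects in this subsection belong to $\vartheta$ and its design $(\mu,x)$.

By \eqref{eq:U} there is a vector $\alpha(s,a)$ with $\E_\mu[\alpha\mid s]=0$ and $\E_\mu[\alpha\mid s,y]=w$. Take the one of least norm. Write $I'^+$ for the pseudoinverse. From \eqref{eq:param} we get $XI'^+I'=X$ and $XI'^+X^\top\preceq\Id$. Let $\xi$ be $(\Id-XI'^+X^\top)^{1/2}$ times a vector of independent fair signs, and let $\E_\mu$ average over $\xi$ too. For $\omega=(s,a,y,\xi)$ define
\[
\tilde w=XI'^+\ell'+\xi,\qquad\psi(\omega)=\tilde w-w,\qquad G=-\E_\mu[w\psi^\top].
\]
The signal $\tilde w$ has the same covariance as $w$, but its sensitivity to the model is $X$ instead of $B$. The policy makes the running sum of $w$ track that of $\tilde w$.

\textbf{Steering policy:} Draw a private vector $z_0\sim N(0,\kappa^{-1}\Id)$. At step $i$, let $\chi_i$ be the projection of $\kappa z_i$ onto the centered ball of radius $\kappa^{1/4}$. Play $a$ with probability
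\[
\mu(S_i,a)\,\big(1+\alpha(S_i,a)\cdot G\chi_i\big).
\]
Then draw a fresh $\xi_i$, put $\omega_i=(S_i,A_i,S_{i+1},\xi_i)$, and set $z_{i+1}=z_i+\psi(\omega_i)$.

\begin{mypro}\label{pro:steer}
Every regular model has a neighborhood and constants $\kappa_0,C>0$ with the following property. Let the pilot $\vartheta$ and the true model $\theta$ lie in this neighborhood, and let $\delta\in\R^d$ be the active part of $\theta-\vartheta$. Suppose that $|\delta|^2\le\kappa\le\kappa_0$. Then, from any initial state and for any $T$, the steering policy satisfies
\[
\KL(\mathrm{law}_\theta(S^T)\|Q_\theta^T)\le\frac T2\,\delta^\top J_\vartheta\,\delta+C\big(\epsilon_T+|\delta|\sqrt{T\epsilon_T}\big),
\]
where $J_\vartheta=\E_*[(f-x)(f-x)^\top]$ and $\epsilon_T=|\delta|^2/\kappa+\kappa+T\kappa^{3/2}$.
\end{mypro}
\begin{proof}See the Appendix.\end{proof}

For example, at a fully actuated model we have $f=x=0$, so $J_\vartheta=0$. With $|\delta|^2=1/T$ and $\kappa=T^{-4/5}$, the total cost of $T$ steps is $O(T^{-1/10})$.

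\section{Solution for Unknown MDPs}\label{sec:alg}

\subsection{General Ideas}
The learner works in epochs. It builds a pilot from the rows that it has sampled often. It then tests whether any other row could be useful, and samples such a row until the test rejects it. These samples are taken at random times, so that they add almost nothing to the first term of \eqref{eq:cost}. The rest of the epoch runs the steering policy. If a check fails, a fallback step collects data on all rows.

\subsection{Synthesis Algorithm}
For $k\ge2$ let $t_k=k^{10}$, $T_k=t_{k+1}-t_k$ and $L_k=\log t_k$. Epoch $k$ is the interval $[t_k,t_{k+1})$. Let $N_e$ be the current number of samples of row $e$, and $\hat\theta_e$ their empirical distribution (uniform if $N_e=0$). Put
\[
\beta_k(N)=L_k+2\log L_k+(|S|+2)\log(N+1).
\]
Write $g^{\mathcal D}_\theta$ for the optimal rate of $\M_{\mathcal D}$. Every routine stops when the epoch ends. Before $t_2$ the learner plays uniformly at random. It also does so for the rest of an epoch whenever an instruction is undefined.

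\begin{tcolorbox}[title={Algorithm 1: Epoch $k$, with $t=t_k$ and $L=L_k$},colback=white]
\textbf{Step 1 (pilot).} Let $\mathcal H=\{e:N_e\ge\sqrt t\}$ and $\vartheta=(\hat\theta_e)_{e\in\mathcal H}$. Go to Step 4 unless $\mathcal H$ is covering and all models of $\M_{\mathcal H}$ within $1/L$ of $\vartheta$ are regular. Let $\hat u=u_\vartheta$ and let $\hat\mu$ be the design policy of $\vartheta$, both computed in $\M_{\mathcal H}$.

\smallskip
\textbf{Step 2 (tests).} For each $e\notin\mathcal H$, repeat the following as long as some distribution $q$ and some copy $(s,a)$ of $e$ satisfy
\[
N_e\KL(\hat\theta_e\|q)\le\beta_k(N_e),\qquad\textstyle\sum_yq(y)\hat u(s,y)\ge-1/L.
\]
If $N_e\ge L^2$, go to Step 4. Otherwise choose a copy $(s,a)$ that maximizes $\sum_y\hat\theta_e(y)\hat u(s,y)$, and \emph{probe} it: follow $\hat\mu$, but at each visit to $s$ play $a$ with probability $t^{-1/4}$, until $(s,a)$ has been played.

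\smallskip
\textbf{Step 3 (steering).} For the rest of the epoch, run the steering policy with pilot $\vartheta$ and $\kappa=t^{-4/5}$.

\smallskip
\textbf{Step 4 (fallback).} Play uniformly until every row has at least $L^2$ samples. Then use one stationary policy for the rest of the epoch.
\begin{enumerate}[(a)]
\item If all models within $L^{-1/4}$ of $\hat\theta$ are regular, use the design policy of $\hat\theta$.
\item Otherwise, among covering sets $\mathcal D$ with $g^{\mathcal D}_{\hat\theta}\ge g_{\hat\theta}-L^{-1/4}$, choose one that maximizes $\min_{e\in\mathcal D}N_e$. Use a policy that is optimal for $\M_{\mathcal D}$ at $\hat\theta$.
\end{enumerate}
\end{tcolorbox}

\subsection{Correctness and Optimality}
\begin{mythm}\label{thm:upper}
Let Assumption~\ref{ass} hold. For every $\varepsilon>0$, Algorithm~1 has the following properties.
\begin{enumerate}[(i)]
\item At every $\theta\in\Theta$, it satisfies $\varphi$ w.p.1 and $\Reg_n(\theta)=O(\log^2n)$.
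\item At every regular $\theta^\circ$, the quantity \eqref{eq:local} is at most $\Lambda(\theta^\circ)+\varepsilon$.
\item At every fully actuated $\theta$, we have $\sup_n\Reg_n(\theta)<\infty$. The law of the infinite state sequence is absolutely continuous with respect to that of the optimal chain.
\end{enumerate}
\end{mythm}
\begin{proof}See the Appendix.\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together show that the answer to Problem~\ref{prob} is $\Lambda(\theta^\circ)$ at every regular model. They concern regret only. We make no claim about the running time of the checks in Algorithm~1.

\section{Case Studies}\label{sec:case}
In both examples the task is to visit state $0$ infinitely often.

\subsection{Case Study 1}
\textbf{System Model:} There are two states, $0$ and $1$. From either state, action $a_j$ leads to state $1$ with unknown probability $\theta_j$, where $0<\theta_0<\frac12<\theta_1<1$.

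\textbf{Results:} The optimal chain is a sequence of fair bits, and the model is fully actuated. So the regret can be kept bounded, although the optimal policy depends on $\theta$.

Here the mechanism has an exact form. Keep an integer $z$, initially $0$. At each step add a private fair bit to $z$, play $a_1$ if $z\ge1$ and $a_0$ otherwise, and subtract the new state from $z$. Viewed at half steps, this is a positive recurrent walk on a path, so it is reversible. Under time reversal, the subtracted bits become the added bits. Hence they are independent and fair when $z$ starts from its stationary law $\zeta$. Starting from $0$ multiplies probabilities by at most $1/\zeta(0)$, so $\Reg_n\le\log(1/\zeta(0))$ for all $n$. This is the argument behind Burke's theorem. Proposition~\ref{pro:steer} replaces it in higher dimensions, where such a walk need not be reversible.

\subsection{Case Study 2}
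\textbf{System Model:} At state $0$ the agent chooses to move to state $1$ or state $2$. State $1$ leads to state $3$ with unknown probability $\theta$, and to state $4$ otherwise. State $2$ leads to $3$. States $3$ and $4$ lead back to $0$.

\textbf{Results:} Let $H_2$ be the binary entropy. The optimal policy moves to $1$ with probability $m=e^{H_2(\theta)}/(1+e^{H_2(\theta)})$. Every model is regular and all rows are active, so $\Lex=0$. We have $\ell\in\N$, so \eqref{eq:param} forces $x=\ell$. Moreover $I_\mu=m/(3\theta(1-\theta))$ and $\E_*(f-\ell)^2=m(1-m)H_2'(\theta)^2/3$. Therefore
\[
\Lambda(\theta)=\tfrac12(1-m)\,\theta(1-\theta)\log^2\frac{1-\theta}{\theta}.
\]
For $\theta\ne\frac12$, logarithmic regret is unavoidable even though no action is suboptimal.

\section{Conclusion}\label{sec:con}
We determined the local minimax entropy regret in an accepting end component with known supports, at every regular model. The constant separates into a cost of exploration and a cost of estimation. Hidden actions can reduce the second cost, and under full actuation the total regret is bounded. At irregular models we proved only the bound $O(\log^2n)$. We also do not know whether almost every model is regular when rows are shared.

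\appendix
We use one standard fact repeatedly. If $p$ is irreducible and a function $q$ on $S$ has stationary mean zero, then $q=\Phi-p\Phi$ for some $\Phi$ that depends linearly on $q$. The norm of this linear map is locally bounded in $p$. We call $\Phi$ the Poisson solution for $q$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:stab}]
Let $\delta=|\theta'-\theta|$, and mark the objects of $\theta'$ by a prime. Entrywise, $mP'(s)=mP(s)(1+O(\delta))$. So replacing $P$ by $P'$ in \eqref{eq:F} changes $F_s$ by $O(\delta)$, uniformly in $m$. Averaging $F_s\le g+h(s)$ along the optimal chain of $\theta'$ gives $g'\le g+O(\delta)$.

Now insert an optimal $\mu$ for $\theta$ into $F'_s\le g'+h'(s)$. With $v=h'-h$, this gives
\[
v-\mu P'v\ge g-g'-O(\delta)\ge-O(\delta).
\]
The left side has mean zero under the stationary law of $\mu P'$, whose entries are bounded below. Hence $g'-g=O(\delta)$ and $v-\mu P'v=O(\delta)$. After adding a constant to $h'$, we get $v=O(\delta)$.

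Thus $F'_s-F_s=O(\delta)$, and $m'=\mu'(s,\cdot)$ has loss $O(\delta)$. Pinsker's inequality gives $|p'-p|=O(\sqrt\delta)$, and the same bound follows for $u$. The constants so far depend only on lower bounds for the positive entries of $\theta$ and $p_\theta$. So $p_\theta$ is continuous, the constants are locally uniform, and (i) follows.

Hoffman's bound \cite{Hoffman} says that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. It provides a distribution $m$ with $mP(s)=p(s,\cdot)$ and
\[
|m'-m|\le C|m'P(s)-p(s,\cdot)|\le C\sqrt{\loss(s,m')}.
\]
On the segment from $m$ to $m'$ the next-state probabilities are bounded below, so $F_s-F'_s$ is $O(\delta)$-Lipschitz there. Since $m'$ maximizes $F'_s$, we get $\loss(s,m')=F_s(m)-F_s(m')\le C\delta|m'-m|$. These two inequalities give (ii).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pro:reg}]
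Let $V=(V_s)$ be a family of linear spaces. By \eqref{eq:rate}, at most one positive kernel $p$ has $p(s,\cdot)\in V_s$ and $u_p(s,\cdot)\perp V_s$ for all $s$, in the Euclidean sense. Call it $p[V]$. Equation \eqref{eq:rate} also shows that this condition describes the critical points of the entropy rate among positive kernels with rows in $V$, and that the Hessian there is negative definite.

(i) Let $\theta$ be regular. Let $V_s(\theta')$ be the span of the vectors $P_{\theta'}(s,a,\cdot)$ with $(s,a)\in Z_\theta$. By constant rank these spaces vary analytically. By the implicit function theorem, so does $p'=p[V(\theta')]$. The linear system $\mu P_{\theta'}=p'$, with $\mu$ supported on $Z_\theta$, is solvable and has constant rank. It therefore has an analytic solution through any given full policy, and this solution stays positive. The gaps computed from $p'$ vanish on $Z_\theta$ and remain positive elsewhere. Lemma~\ref{lem:opt} gives $p'=p_{\theta'}$, which proves (i).

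(ii) Every set of rows has locally constant rank outside a null set. It remains to find a full policy. Let $Z'$ be the set of pairs played by some optimal policy. By convexity, one optimal policy plays them all. Let $V_s$ be the span of their transition vectors at $s$, so that $p_\theta=p[V]$. There are finitely many choices of $Z'$ and of a basis among these vectors, and we treat each choice separately.

First, outside a null set, $u_\theta(s,y)=0$ implies that the unit vector $\mathbf 1_y$ lies in $V_s$. Suppose it does not. Let $V'$ be obtained by adding $\mathbf 1_y$ to $V_s$. Then $p_\theta=p[V']$. Write each basis vector at $s$ as a multiple of $v_a+c_a\mathbf 1_y$, where $v_a$ is a distribution vanishing at $y$. The $v_a$ are linearly independent. Each $c_a$ is a free positive parameter if $y\in\textsf{succ}(s,a)$, and is zero otherwise. Because $\M$ is untied, $V'$ does not depend on the $c_a$. Hence neither do the coefficients in
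\[
p[V'](s,\cdot)=\sum_am_av_a+m\mathbf 1_y,\qquad m>0.
\]
Membership in $V_s$ requires $\sum_am_ac_a=m$. By Fubini's theorem this defines a null set.

Now let $(s,a)\in Z_\theta\setminus Z'$. The function $u_{p[V]}$ does not depend on the row of $(s,a)$. So outside a null set, $\Delta(s,a)=0$ forces $u(s,\cdot)=0$ on $\textsf{succ}(s,a)$. By the previous paragraph, $P(s,a,\cdot)\in V_s$. We can then move a little probability to $a$ without changing the kernel. This contradicts the definition of $Z'$.
\end{proof}

We next prove Theorem~\ref{thm:lower}. The first claim bounds the second term of \eqref{eq:cost}.

\begin{mycla}\label{cla:ex}
For a consistent learner and a regular $\theta$,
\[
\liminf_n\frac1{\log n}\sum_{t<n}\E_\theta\Delta_\theta(S_t,A_t)\ge\Lex(\theta).
\]
Moreover, $\Lex$ is lower semicontinuous on regular models.
\end{mycla}
\begin{proof}
Let $e$ be inactive with $K_e<\infty$. Move a minimizer in the definition of $K_e$ slightly further from $\theta_e$. This gives a positive $q$ with $\sum_yq(y)u_\theta(s,y)>0$ for some copy, and with $\KL(\theta_e\|q)$ as close to $K_e$ as we wish. This $q$ remains feasible for nearby models, which proves semicontinuity.

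Let $\theta'$ be $\theta$ with row $e$ replaced by $q$. Then $p_{\theta'}\ne p_\theta$, since otherwise a gap of $\theta'$ would be negative. Let $F$ be the event that the edge frequencies of $S^n$ lie in a small fixed neighborhood of the stationary edge frequencies of $p_\theta$. For large $n$, both $Q^n_\theta(F^c)$ and $Q^n_{\theta'}(F)$ are at most $e^{-cn}$.

For any two laws and any event $F'$, we have $\KL(\mathbb P\|\mathbb Q)\ge\mathbb P(F')\log(1/\mathbb Q(F'))-\log2$. By consistency and \eqref{eq:cost}, both $\Pr_\theta(F^c)$ and $\Pr_{\theta'}(F)$ are therefore at most $n^{-1+o(1)}$. Apply the same inequality to the laws of the full history under $\theta$ and $\theta'$. It gives
\[
\E_\theta[N_e(n)]\,\KL(\theta_e\|q)\ge(1-o(1))\log n,
\]
where $N_e(n)$ counts the samples of $e$ before time $n$. Each of them has gap at least $\Delta_e$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
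It suffices to consider $r\downarrow0$. Draw $\theta$ from a smooth density $\varpi$ supported in the $r$-ball around $\theta^\circ$, with $\int|\nabla\log\varpi|^4\varpi<\infty$. In this proof, $\E$ and $\Pr$ include this draw. Take a sequence of horizons that attains $\liminf_n\E\,\Cost_n(\theta)/\log n$. We may assume that this limit is finite. By Claim~\ref{cla:ex} and Fatou's lemma, the gap term contributes at least $\Lex(\theta^\circ)-o(1)$ as $r\downarrow0$. We show that the relative entropy term contributes at least $\Lest(\theta^\circ)-o(1)$.

Let $\bar p_t$ be the law of $S_{t+1}$ given $(\theta,S^t)$, and put $k_t=\KL(\bar p_t\|p_\theta(S_t,\cdot))$. The relative entropy term equals $\sum_{t<n}\E k_t$. Along our horizons,
\begin{equation}\label{eq:small}
\sum_{t<n}\E k_t=O(\log n),\qquad\sum_{t<n}\Pr((S_t,A_t)\notin Z)=O(\log n).
\end{equation}
For a sequence $(a_t)$, write
\[
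\langle a_t\rangle=\frac1{\log n}\sum_{t<n}\frac{a_t}{t+1}.
\]
Let $\Lim$ denote the limit as $n\to\infty$ and then $r\downarrow0$, along subsequences on which the bounded averages below converge. Constants in errors that vanish as $n\to\infty$ may depend on $\varpi$. Objects without a subscript $\theta$ belong to $\theta^\circ$.

\emph{Step 1: the limiting policy.} Put $\nu(s,a)=\Lim\langle\Pr(S_t=s,A_t=a)\rangle$ and $\nu(s)=\sum_a\nu(s,a)$. The limiting frequency of an edge $(s,y)$ is $\sum_a\nu(s,a)P(s,a,y)$. By Pinsker's inequality, Cauchy--Schwarz and \eqref{eq:small}, $\langle\E|\bar p_t-p_\theta(S_t,\cdot)|\rangle\to0$. So this frequency also equals $\nu(s)p(s,y)$. Shifting a bounded sequence changes its average by $O(1/\log n)$, so $\nu(s)$ is stationary for $p$. Hence $\nu(s,a)=\pi(s)\mu(s,a)$ for an optimal policy $\mu$, which need not be full.

\emph{Step 2: the limiting score.} Put $\ell_t=\ell_\theta(S_t,A_t,S_{t+1})$ and
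\[
M_t=\nabla\log\varpi(\theta)+\sum_{i<t}\ell_i,\qquad\sigma_t=\nabla\log\big(\varpi(\theta)\textstyle\Pr_\theta(S^t)\big),\qquad x_t=\sigma_{t+1}-\sigma_t .
\]
The learner does not depend on $\theta$, so $\sigma_t=\E[M_t\mid\theta,S^t]$. Both $M_t$ and $\sigma_t$ are martingales in their own filtrations, and $M_t$ has bounded increments. Hence
\[
\E|\sigma_t|^4=O((t+1)^2),\qquad\sum_{i<t}\E x_ix_i^\top\preceq\sum_{i<t}\E\ell_i\ell_i^\top .
\]
Also $\Lim\langle\E\ell_t\ell_t^\top\rangle=I_\mu$. Summation by parts gives
\begin{equation}\label{eq:info}
\Lim\langle\E x_tx_t^\top\rangle\preceq I_\mu,\qquad\Lim\Big\langle\frac{\E\sigma_t\sigma_t^\top}{t+1}\Big\rangle\preceq I_\mu .
\end{equation}
Define $x$ by
\[
\pi(s)p(s,y)x(s,y)=\Lim\big\langle\E[x_t\mathbf 1\{S_t=s,S_{t+1}=y\}]\big\rangle .
\]
Since $\E[x_t\mid\theta,S^t]=0$, we have $x\in\V^d$. By Cauchy--Schwarz and \eqref{eq:info}, the pair $(\mu,x)$ satisfies \eqref{eq:c2}.

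\emph{Step 3: integration by parts.} Extend $\gamma\in\V^d$ to a smooth family $\gamma_\theta\in\V_\theta^d$, and write $\gamma_t=\gamma_\theta(S_t,S_{t+1})$. The divergence of $\varpi(\theta)\E_\theta\gamma_t$ integrates to zero, so $\E[\sigma_{t+1}\cdot\gamma_t]=-\E[\operatorname{div}_\theta\gamma_t]$. Differentiating $\sum_yp_\theta\gamma_\theta=0$ gives $\E_*[\operatorname{div}_\theta\gamma]=-\E_*[f\cdot\gamma]$. Since $\gamma_\theta-\gamma=O(r)$, we obtain
\begin{equation}\label{eq:ibp}
\Lim\langle\E[\sigma_t\cdot\gamma_t]\rangle=\E_*[(f-x)\cdot\gamma].
\end{equation}
If $\gamma\in\N^d$, constant rank allows us to choose $\gamma_\theta\in\N_\theta^d$. Then $\gamma_t$ has conditional mean zero whenever $(S_t,A_t)\in Z$. Put $a_t=\Pr((S_t,A_t)\notin Z)$. Two uses of H\"older's inequality and \eqref{eq:small} give
\[
\sum_{t<n}\frac{|\E[\sigma_t\cdot\gamma_t]|}{t+1}\le C\sum_{t<n}(t+1)^{-1/2}a_t^{3/4}=O(\log^{3/4}n).
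\]
So \eqref{eq:ibp} vanishes for all $\gamma\in\N^d$. This is \eqref{eq:c1}.

\emph{Step 4: the entropy bound.} For any function $v$, $\KL(\mathbb P\|\mathbb Q)\ge\E_{\mathbb P}v-\log\E_{\mathbb Q}e^v$. If $\E_{\mathbb Q}v=0$, then $\log\E_{\mathbb Q}e^v\le\frac12\E_{\mathbb Q}v^2+C\|v\|_\infty^3$. Apply this to $k_t$ with $v(y)=\sigma_t\cdot\gamma_\theta(S_t,y)/(t+1)$, for an arbitrary $\gamma\in\V^d$. The cubic terms are summable in expectation. With $\Gamma_\theta(s)=\sum_yp_\theta\gamma_\theta\gamma_\theta^\top$, we get
\begin{equation}\label{eq:dv}
\frac1{\log n}\sum_{t<n}\E k_t\ge\langle\E[\sigma_t\cdot\gamma_t]\rangle-\frac12\Big\langle\frac{\E[\sigma_t^\top\Gamma_\theta(S_t)\sigma_t]}{t+1}\Big\rangle-o(1).
\end{equation}
We may replace $\Gamma_\theta(S_t)$ by its $\pi_\theta$-mean $\bar\Gamma_\theta$. To see this, write $\Gamma_\theta-\bar\Gamma_\theta=\Phi-p_\theta\Phi$ and consider
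\[
\sum_{t<n}(t+1)^{-2}\,\E\big[\sigma_t^\top(\Phi-p_\theta\Phi)(S_t)\,\sigma_t\big].
\]
Replacing $(p_\theta\Phi)(S_t)$ by $\Phi(S_{t+1})$ changes this sum by at most $C\sum_t(t+1)^{-1}(\E k_t)^{1/2}=O(\sqrt{\log n})$. Replacing $\sigma_t$ by $\sigma_{t+1}$ in that term then changes it by at most $C\sum_t(t+1)^{-3/2}(\E|x_t|^2)^{1/2}$. This is $O(1)$, because $\sum_{i<t}\E|x_i|^2=O(t)$. What remains is $O(1)$ by summation by parts.

Since $\bar\Gamma_\theta=\E_*[\gamma\gamma^\top]+O(r)$, equations \eqref{eq:info}--\eqref{eq:dv} give
\[
\Lim\frac1{\log n}\sum_{t<n}\E k_t\ge\sup_{\gamma\in\V^d}\Big\{\E_*[(f-x)\cdot\gamma]-\tfrac12\E_*[\gamma^\top I_\mu\gamma]\Big\}=:\widehat W(\mu,x).
\]
The function $\widehat W$ is convex, and it equals $W$ when $\mu$ is full. Mix $(\mu,x)$ with a full feasible pair and let the weight of the latter tend to zero. This shows that $\widehat W(\mu,x)\ge\Lest(\theta^\circ)$.
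\end{proof}

We turn to Proposition~\ref{pro:steer}. Objects without a subscript now belong to the pilot. By Lemma~\ref{lem:design}, the probabilities $\mu(s,a)$ on $Z$ are locally bounded below. Together with constant rank and $\E_\mu[\tilde w\tilde w^\top]=\Id$, this shows that $\alpha,w,\psi$ and $G$ are locally bounded.

The entries of $\tilde w$ are orthogonal to $\N$ and to those of $\alpha$. Also $\E_\mu[\tilde w\ell^\top]=X$ and $\E_\mu[w\alpha^\top]=\Id$. It follows that
\begin{equation}\label{eq:psi}
\begin{gathered}
\E_\mu[\psi\mid s]=0,\qquad\E_\mu[\psi\mid s,y]=-G^\top w,\\
\E_\mu[\psi\alpha^\top]=-\Id,\qquad\E_\mu[\psi\psi^\top]=G+G^\top,\qquad\E_\mu[\psi\ell^\top]=X-B.
\end{gathered}
\end{equation}
For any vector $v$, we have $|v|^2=-\E_\mu[(v\cdot\psi)(v\cdot\alpha)]\le C|v|(v^\top Gv)^{1/2}$. Hence
\begin{equation}\label{eq:coer}
v^\top Gv\ge c|v|^2 .
\end{equation}
The coordinates are affine, so $P_\theta=P_\vartheta(1+\ell\cdot\delta)$ on $Z$. Given the past, $\omega_i$ therefore has density
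\begin{equation}\label{eq:dens}
(1+\alpha\cdot G\chi_i)(1+\ell\cdot\delta)
\end{equation}
with respect to the nominal law, which is the one underlying $\E_\mu[\,\cdot\mid s=S_i]$.

\begin{mycla}\label{cla:mom}
$\sup_i\E\exp(\sqrt\kappa\,|z_i|)\le C$.
\end{mycla}
\begin{proof}
Put $D(s)=-\E_\mu[\psi\alpha^\top\mid s]$. Its stationary mean is $\Id$. The conditional mean of $z_{i+1}-z_i$ is $-D(S_i)G\chi_i+O(\sqrt\kappa)$. Let $\Psi$ be the Poisson solution for $D-\Id$, and put $\tilde z_i=z_i-\Psi(S_i)G\chi_i$. The conditional law of $S_{i+1}$ is $p(S_i,\cdot)+O(|\chi_i|+\sqrt\kappa)$, and $\chi_{i+1}-\chi_i=O(\kappa)$. So $\tilde z_i$ has bounded increments with conditional mean
\[
-G\chi_i+O(|\chi_i|^2+\sqrt\kappa).
\]
The vector $\chi_i$ is a positive multiple of $z_i$. For small $\kappa$, \eqref{eq:coer} thus gives $\tilde z_i\cdot G\chi_i\ge c|\tilde z_i||\chi_i|$. Also $|\chi_i|\ge\frac12\min(\kappa|\tilde z_i|,\kappa^{1/4})$.

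Let $V_i=\exp\sqrt{1+\kappa|\tilde z_i|^2}$. As a function of $\tilde z_i$, it has gradient $O(\sqrt\kappa V_i)$ and Hessian $O(\kappa V_i)$. When $\kappa|\tilde z_i|^2\ge1$, Taylor's formula bounds the conditional mean of $V_{i+1}$ by $V_i(1+C\kappa-c\sqrt\kappa|\chi_i|)$. For small $\kappa_0$, this is at most $(1-\kappa)V_i$ once $\sqrt\kappa|\tilde z_i|$ exceeds a large constant. Below that constant, $V_i$ is bounded and the conditional mean of $V_{i+1}$ is at most $V_i+C\kappa$. Hence $\E V_{i+1}\le(1-\kappa)\E V_i+C\kappa$. Since $\E V_0\le C$, the claim follows.
\end{proof}

\begin{mycla}\label{cla:sim}
Let $R^T$ be the law of the Markov chain with kernel $R=p(1+x\cdot\delta)$. Then $\KL(\mathrm{law}_\theta(S^T)\|R^T)\le C\epsilon_T$.
\end{mycla}
\begin{proof}
We construct a second law of $(z_0,\omega_0,\dots,\omega_{T-1})$ whose state marginal is exactly $R^T$, and compare the two joint laws.

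Put $\bar\chi=G^{-1}(X-B)\delta=O(|\delta|)$ and $\bar z=\bar\chi/\kappa$. Define
\[
\eta(\chi,\omega)=\alpha\cdot G\chi+\ell\cdot\delta+(\chi-\bar\chi)\cdot\psi-x\cdot\delta .
\]
By \eqref{eq:psi} and $x-b=(X-B)^\top w$, every fixed $\chi$ satisfies
\begin{equation}\label{eq:eta}
\E_\mu[\eta(\chi,\omega)\mid s,y]=w\cdot G\bar\chi-w\cdot(X-B)\delta=0.
\end{equation}
Let $\mathfrak g$ be the density of $N(0,\kappa^{-1}\Id)$. With respect to Lebesgue measure times the nominal law, the second law has density
\[
\mathfrak g(z_T-\bar z)\prod_{i<T}\big(1+x(S_i,S_{i+1})\cdot\delta\big)\big(1+\eta(\chi_{i+1},\omega_i)\big).
\]
All factors in the product are $1+O(\kappa^{1/4})$, so they are positive. To find the state marginal, change variables from $z_0$ to $z_T$, which is a translation. Then $\chi_{i+1}$ depends only on $z_T$ and the $\omega_j$ with $j>i$. Fix the states and integrate out $(A_0,\xi_0)$, then $(A_1,\xi_1)$, and so on, using \eqref{eq:eta}. Integrate out $z_T$ last. The result is $R^T$.

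By data processing, it suffices to bound the mean of the log-ratio of the two densities under the true law. This log-ratio is $\log(\mathfrak g(z_0)/\mathfrak g(z_0-\bar z))+\sum_i\lambda_i$, where
\[
\lambda_i=v_i+\tfrac\kappa2|\psi|^2+\log\frac{(1+\alpha\cdot G\chi_i)(1+\ell\cdot\delta)}{(1+x\cdot\delta)(1+\eta(\chi_{i+1},\omega_i))},\qquad v_i=(\kappa z_i-\bar\chi)\cdot\psi,
\]
and all functions are evaluated at $\omega_i$. The initial term has mean $\kappa|\bar z|^2/2=O(|\delta|^2/\kappa)$.

Let $\rho_i=\sqrt\kappa+\kappa|z_i|$. First suppose that $\kappa|z_i|\le\kappa^{1/4}/2$, so that $\chi_i=\kappa z_i$ and $\chi_{i+1}=\kappa z_{i+1}$. Put $\tau_i=\kappa\alpha\cdot Gz_i+\ell\cdot\delta$. Then
\[
x\cdot\delta+\eta(\chi_i,\omega_i)=\tau_i+v_i,\qquad\eta(\chi_{i+1},\omega_i)-\eta(\chi_i,\omega_i)=\kappa(\alpha\cdot G\psi+|\psi|^2).
\]
The first-order terms in $\lambda_i$ cancel. Thus $\lambda_i=O(\rho_i^2)$, and $\lambda_i=1-e^{-\lambda_i}+O(\rho_i^4)$. By \eqref{eq:dens}, the conditional mean of $e^{-\lambda_i}$ is
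\[
\E_\mu\big[e^{-v_i-\kappa|\psi|^2/2}(1+x\cdot\delta)(1+\eta(\chi_{i+1},\omega_i))\bigm|s=S_i\big].
\]
Expand this to second order. The linear term is $\tau_i$, which has conditional mean zero. So does the product $(x\cdot\delta)\,\eta(\chi_i,\omega_i)$, by \eqref{eq:eta}. We find that $\lambda_i$ has conditional mean $q(S_i,z_i)+O(\rho_i^3)$, where
\[
q(s,z)=\E_\mu\big[\tfrac12v^2+v\tau-\tfrac\kappa2|\psi|^2-\kappa\,\alpha\cdot G\psi\bigm|s\big]
\]
and $v,\tau$ are formed with $z$ in place of $z_i$. In general $|\lambda_i|+|q(S_i,z_i)|\le C(1+\rho_i^2)$. By Claim~\ref{cla:mom}, the event $\kappa|z_i|>\kappa^{1/4}/2$ therefore contributes $O(\kappa^{3/2})$, and $\E\rho_i^3=O(\kappa^{3/2})$. Thus $\E\lambda_i=\E q(S_i,z_i)+O(\kappa^{3/2})$.

For every $z$, the function $q(\cdot,z)$ has stationary mean zero. Indeed, put $\zeta=\kappa z-\bar\chi$. By \eqref{eq:psi}, $\E_\mu[\psi\tau]=-G\zeta$, and the four terms of $q$ have means
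\[
\zeta^\top G\zeta,\qquad-\zeta^\top G\zeta,\qquad-\kappa\tr G,\qquad\kappa\tr G .
\]
Let $\Phi(\cdot,z)$ be the Poisson solution for $q(\cdot,z)$. It is a quadratic form in $(\kappa z,\delta)$ plus a term of order $\kappa$ that does not depend on $z$. So $\Phi(\cdot,z_i)=O(\rho_i^2)$ and $\Phi(\cdot,z_{i+1})-\Phi(\cdot,z_i)=O(\kappa\rho_i)$. The conditional law of $S_{i+1}$ is $p(S_i,\cdot)+O(\rho_i)$. Hence
\[
\E q(S_i,z_i)=\E\Phi(S_i,z_i)-\E\Phi(S_{i+1},z_{i+1})+O(\kappa^{3/2}).
\]
Summing over $i$ gives $\sum_i\E\lambda_i=O(\kappa+T\kappa^{3/2})$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pro:steer}]
We have
\[
\KL(\mathrm{law}_\theta(S^T)\|Q^T_\theta)=\KL(\mathrm{law}_\theta(S^T)\|R^T)+\sum_{i<T}\E\log\frac{R}{p_\theta}(S_i,S_{i+1}).
\]
Since $p_\theta=p(1+f\cdot\delta+O(|\delta|^2))$, each logarithm is $O(|\delta|)$. In each summand, replace the law of $S_{i+1}$ given $S^i$ by $R(S_i,\cdot)$. By Pinsker's inequality, the chain rule and Claim~\ref{cla:sim}, the total error is $O(|\delta|\sqrt{T\epsilon_T})$. The $i$-th summand becomes the mean of
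\[
\KL(R(S_i,\cdot)\|p_\theta(S_i,\cdot))=\tfrac12\E_*\big[((f-x)\cdot\delta)^2\mid s=S_i\big]+O(|\delta|^3).
\]
The Poisson equation and Claim~\ref{cla:mom} give $\sum_{i<T}\Pr(S_i=s)=T\pi(s)+O(1+T\sqrt\kappa)$. As $|\delta|^2\le\kappa$, the sum equals $\frac T2\delta^\top J_\vartheta\delta+O(\epsilon_T)$.
\end{proof}

Finally, we prove Theorem~\ref{thm:upper}. Let $\theta$ be the true model, and take $k$ large. When $\theta$ is regular, all estimates below are uniform over a small neighborhood.

Generate the samples of each row in advance as an independent sequence. Let $\hat\theta_{e,N}$ be the empirical law of the first $N$ samples of $e$, and put
\[
\Omega_k=\{N\,\KL(\hat\theta_{e,N}\|\theta_e)\le\beta_k(N)\text{ for all }e\text{ and all }N\ge1\}.
\]
These events increase with $k$. The method of types \cite{CT} gives $\Pr(N\KL(\hat\theta_{e,N}\|\theta_e)>\beta)\le(N+1)^{|S|}e^{-\beta}$. Hence $\Pr(\Omega_k^c)\le|\mathcal E|/(t_kL_k^2)$. On $\Omega_k$, Pinsker's inequality gives, throughout epoch $k$,
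\begin{equation}\label{eq:acc}
|\hat\theta_e-\theta_e|^2\le CL_k/N_e .
\end{equation}

Given a sequence $\eta_k\to0$, call epoch $k$ \emph{typical} if its state-action frequencies are within $\eta_k$ of $\pi_\theta(s)\mu(s,a)$ for some optimal $\mu$. When $\theta$ is regular, we require $\mu$ to be the design policy.

\begin{mycla}\label{cla:typ}
For a suitable sequence $\eta_k\to0$, the probability that $\Omega_k$ holds and epoch $k$ is not typical is $O(t_k^{-2})$.
\end{mycla}
\begin{proof}
Work on $\Omega_k$. Suppose that Step 1 succeeds. By \eqref{eq:acc}, the true model of $\M_{\mathcal H}$ is then regular. By Lemma~\ref{lem:stab}(i), $\hat u$ is within $o(1/L_k)$ of its function $u^{\mathcal H}$, and $\hat\mu P_\theta$ is close to its optimal kernel. So a probe lasts more than $j$ steps with probability at most $C\exp(-cjt_k^{-1/4})$. There are $O(L_k^2)$ probes. Uniform play samples any given row within $|S|$ steps with probability at least $c$. Thus probes and uniform play together take at most $\sqrt{t_k}$ steps, except with probability $O(t_k^{-2})$.

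If Step 3 is reached, then $q=\theta_e$ has been rejected for every $e\notin\mathcal H$. So all copies of these rows have positive gaps with respect to $u^{\mathcal H}$. By Lemma~\ref{lem:opt}, $u^{\mathcal H}=u_\theta$. It follows that $\theta$ is regular and that $\mathcal H$ contains all active rows.

In Step 4, $|\hat\theta-\theta|=O(L_k^{-1/2})$. Branch (a) is therefore used exactly when $\theta$ is regular. In branch (b), Lemma~\ref{lem:stab}(i) shows that the eligible sets $\mathcal D$ are exactly the covering sets with $g_\theta^{\mathcal D}=g_\theta$.

In every case, all action distributions in the rest of the epoch are within $o(1)$ of one optimal policy of the required kind. This follows from Lemma~\ref{lem:design} and $|\chi_i|\le\kappa^{1/4}$ in Steps 3 and 4(a), and from Lemma~\ref{lem:stab}(ii) in Step 4(b). The Poisson equation for $p_\theta$ and Azuma's inequality now give the frequencies.
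\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
By Claim~\ref{cla:typ} and the Borel--Cantelli lemma, almost surely all late epochs are typical. Each of them visits every state. So $\varphi$ holds w.p.1.

\emph{Step 1: accounting.} By the chain rule, the first term of \eqref{eq:cost} is a sum of one-step relative entropies conditioned on $S^t$. By convexity, conditioning on more can only increase their means. Outside a steering run, we condition on the whole history before the current action is drawn. A step then costs $\loss_\theta(S_t,m)$, where $m$ is the action distribution. Inside a steering run, we condition on the history before $z_0$ is drawn and on the states since then. The cost of the run is then its conditional relative entropy plus its gaps. In both cases a step costs at most $C$. Since $\Cost_n$ is monotone, we may round $n$ up to the end of its epoch.

Let $\mathcal G_k$ be the event that $\Omega_{\lceil k/2\rceil}$ holds and that all epochs $j$ with $k/2\le j<k$ are typical. Then $\Pr(\mathcal G_k^c)=O(1/(t_kL_k^2))$. Call a history in epoch $k$ \emph{valid} if it does not yet contradict $\mathcal G_k$. The routines started at invalid histories have total expected cost at most
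\[
C\sum_kT_k\Pr(\mathcal G_k^c)\le C\sum_k\frac1{k\log^2k}<\infty .
\]
It remains to bound the conditional expected cost of each routine started at a valid history.

At such a history, the frequencies over the epochs in $[k/2,k)$ are within $o(1)$ of $\pi_\theta\bar\mu$ for an optimal $\bar\mu$. The optimal policies form a polytope, and one of its vertices has weight at least $c$ in $\bar\mu$. So all rows used by some optimal policy have $N_e\ge ct_k$. If $\theta$ is regular, then $\bar\mu$ is the design policy and all active rows have $N_e\ge ct_k$. In both cases $\mathcal H$ is covering and $g^{\mathcal H}_\theta=g_\theta$.

A probe of $(s,a)$ has expected length $O(t_k^{1/4})$, and makes at most $t_k^{1/4}$ visits to $s$ on average. By Lemma~\ref{lem:stab}(ii) and \eqref{eq:acc}, each step loses $O(L_kt_k^{-1/2})$, plus $t_k^{-1/4}\Delta(s,a)$ at $s$. So the probe costs at most
\begin{equation}\label{eq:probe}
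\Delta_\theta(s,a)+O(L_kt_k^{-1/4}).
\end{equation}
Each completed probe increases $N_e$. By the proof of Claim~\ref{cla:typ}, the expected number of these probes that are cut off by the end of an epoch is finite.

\emph{Step 2: irregular models.} Up to time $n$, probes and uniform play occur only to bring a count up to $O(\log^2n)$. Their expected cost is $O(\log^2n)$. By the proof of Claim~\ref{cla:typ}, the only other routine started at valid histories is Step 4(b) of the algorithm. The set $\mathcal D$ that it chooses has $N_e\ge ct_k$ for all its rows. By Lemma~\ref{lem:stab}(ii) and \eqref{eq:acc}, the loss per step is $O(L_k/t_k)$. These losses sum to $O(\log^2n)$.

\emph{Step 3: probes near a regular model.} Let $|\theta-\theta^\circ|\le r$ with $\theta^\circ$ regular and $r$ small. At valid histories the pilot check succeeds, and only inactive rows are tested. For each inactive row, fix $0<K'_e<K_e(\theta^\circ)$. Relative entropy is lower semicontinuous and the simplex is compact. So, for small $r$ and large $k$, the conditions $|\hat\theta_e-\theta_e|\le r$ and $\sum_yq(y)\hat u(s,y)\ge-1/L_k$ imply $\KL(\hat\theta_e\|q)\ge K'_e$.

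The test therefore continues only if $|\hat\theta_e-\theta_e|>r$ or $N_eK'_e\le\beta_k(N_e)$. By \eqref{eq:acc}, neither holds when $N_e\ge L_k^2$, so the fallback is not entered. By Hoeffding's inequality, the expected number of $N$ with $|\hat\theta_{e,N}-\theta_e|>r$ is bounded in terms of $r$. There are at most $(1+o(1))\log n/K'_e$ other probes of $e$ on average. Each of them selects a copy whose gap tends to $\Delta_e(\theta^\circ)$ as $k\to\infty$ and $r\downarrow0$. Use \eqref{eq:probe} and let $K'_e\uparrow K_e(\theta^\circ)$. The probes contribute at most $\Lex(\theta^\circ)$ to \eqref{eq:local}.

\emph{Step 4: steering near a regular model.} At valid histories the steering policy plays only pairs in $Z$, so it pays no gaps. The active part $\delta_k$ of the pilot error satisfies $|\delta_k|^2\le CL_kk^{-10}$. Also $\kappa=k^{-8}$ and $T_k=O(k^9)$. Proposition~\ref{pro:steer} applies with $\epsilon_T=O(L_kk^{-2})$. The run costs at most
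\begin{equation}\label{eq:run}
\tfrac12T_k\,\delta_k^\top J_\vartheta\,\delta_k+O(L_kk^{-3/2}),
\end{equation}
and the remainders are summable.

Let $(\mu,x)$ be the design of $\theta$. For an active row, let $n_e$ be the sum of $\pi_\theta(s)\mu(s,a)$ over its copies, and let $\Sigma_e$ be the covariance of one sample in our coordinates. Then $I_\mu$ is block diagonal with blocks $n_e\Sigma_e^{-1}$, if coordinates are chosen row by row. With probability tending to one, all epochs in $[\sqrt k,k)$ are typical. So $N_e/t_k\to n_e$ in probability at time $t_k$.

The vectors $\Xi_e=N_e(\hat\theta_e-\theta_e)$ are mutually orthogonal martingales with bounded increments. At time $t_k$ they have covariance $\E[N_e]\Sigma_e$ and fourth moment $O(t_k^2)$. If the history at time $t_k$ is valid, then $t_k|\delta_k|^2\le C\sum_e|\Xi_e|^2/t_k$, and this bound is uniformly integrable. Since $J$ is continuous,
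\[
\E\big[t_k\,\delta_k^\top J_\vartheta\delta_k\,;\ \text{valid at }t_k\big]\longrightarrow\tr(J_\theta I_\mu^{-1})=2W(\mu,x).
\]
Finally, $\sum_{t_k\le n}T_k/t_k=(1+o(1))\log n$. By Lemma~\ref{lem:design}, steering contributes at most $\Lest(\theta^\circ)+\varepsilon$ to \eqref{eq:local}. This proves (ii). Together with Step 2, it also proves (i).

\emph{Step 5: fully actuated models.} All rows are active, so no probe starts at a valid history. The pilot is fully actuated too, so $J_\vartheta=0$ and \eqref{eq:run} is summable. Hence $\sup_n\Cost_n<\infty$. The relative entropy between the laws of the infinite sequences is the supremum of the finite-horizon ones. It is therefore finite, which implies absolute continuity.
\end{proof}

\end{document}
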